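\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Least-Squares Closures with Memory Recover the Equilibrium of Partially Observed Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-driven closure replaces the unresolved part of a dynamical system by a regression on the recent history, plus Gaussian noise with the variance of the residual. Harlim, Jiang, Liang and Yang asked when such a model is stable and whether it has the correct equilibrium. We answer both questions for smooth flows, when the training series is perturbed by white noise of any fixed amplitude, the time step $\Delta$ is small, and the memory is refreshed periodically. Stability holds for every compactly supported invariant measure and every initial history. The unique equilibrium of the closure is within $\Delta^{1/2-o(1)}$ of the law of the training series in total variation, provided that the invariant measure gives balls polynomially large mass and either satisfies a Poincar\'e inequality or mixes at a sufficient polynomial rate. In the limit, the injected noise leaves no bias in the predicted variables. We assume no hyperbolicity, no delay embedding, and no decay of the Mori--Zwanzig memory. The result covers every smooth observable of a Hamiltonian flow on a compact connected regular energy surface, ergodic or not, and of the Lorenz attractor. Kernel regression attains it from polynomially many samples.
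\end{abstract}

\section{Introduction}

Closure models are fitted one step at a time and are then run for a very long time. Harlim, Jiang, Liang and Yang \cite{HJLY} formulated the fitting as a supervised learning problem. The missing term is regressed on the memory of the resolved and identifiable unresolved variables, and the residual is modeled by Gaussian white noise of matching variance. They gave pathwise error bounds on finite time intervals. Their experiments showed much more: the closures reproduced equilibrium densities and correlation functions, even for a Hamiltonian system that is not ergodic. They left open the existence of an equilibrium for the closure, its convergence to the true one, and the conditions for stability.

The difficulty is that regression controls the error on the training distribution, whereas the equilibrium is determined by the states that the closure itself visits \cite{PZB}. Existing theory avoids this difficulty through strong hypotheses. Invariant statistics are controlled in \cite{ZHL} for fully observed ergodic diffusions. They are controlled in \cite{PYC} for fully observed uniformly hyperbolic maps, assuming accuracy in $C^1$ and typicality of the shadowing orbits. With partial observations, a model that is exact on the data can have spurious instabilities even when the delay map is an embedding \cite{DG,BD}, and the recent closure bound in \cite{HHL} is again for finite times. Adding noise to the training data is known empirically to help \cite{Wikner}, and it was used against overfitting in the Kuramoto--Sivashinsky experiment of \cite{HJLY}. Other remedies go beyond least squares, by adding a separate diffusion model \cite{PZB} or by training with probabilistic scores \cite{Brolly}.

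We show that least squares suffices when training noise is combined with the residual noise of \cite{HJLY}. We fix the noise amplitude and the duration of the memory, and let the time step $\Delta$ tend to zero. Theorem~\ref{thm2} states that the closure is stable for every smooth flow and every choice of resolved variables. Theorem~\ref{thm3}, our main result, states that its equilibrium is correct up to $\Delta^{1/2-o(1)}$ in total variation, for conservative systems with no hypothesis on their dynamics and for a class of rapidly mixing dissipative systems. To our knowledge, these are the first infinite-time guarantees of this kind for a least-squares closure of a partially observed deterministic system. In both theorems the memory is truncated periodically and not at every step. For a memory of constant length we prove the weaker Theorem~\ref{thm1}.

The starting point is classical. In continuous time, a signal in white noise equals its conditional mean plus another white noise \cite{FKK}, and replacing a drift by a conditional mean preserves marginal laws \cite{Gyongy}. Discrete versions of this principle give finite-time guarantees for diffusion samplers \cite{Montanari,RP}, and Theorem~\ref{thm1} adapts that type of argument. Infinite time at a fixed noise level needs two new estimates. The first bounds the total predictive variance along the closure's own paths, from an arbitrary history. The second shows that the leading error of the Gaussian approximation is almost invisible to all later predictions.

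Section~\ref{sec2} defines the closure and states these results. Section~\ref{sec3} gives a finite-sample guarantee, Section~\ref{sec4} verifies the hypotheses in examples, and Section~\ref{sec5} summarizes. The proofs are in the Appendices.

\section{Closure Modeling from Noise-Injected Data}\label{sec2}

We denote the full state by $\omega$ and the resolved variables by $X(\omega)$.

\begin{assumption}\label{as1}
$\Phi^s$ is the flow of a $C^\infty$ vector field on $\R^n$, $\mu$ is an invariant probability measure with compact support $\Lambda$, and $X:\R^n\to\R^d$ is $C^\infty$.
\end{assumption}

We cut off the vector field far from $\Lambda$, so that the flow is complete, and put $R=\max_\Lambda|X|$. Fix a memory duration $\tau>0$ and let $\Delta=\tau/m$, where $m$ is a large integer. For $\omega\sim\mu$ and $t\in\mathbb Z$, the resolved series and the training series are
\[
x_t=x_t(\omega)=X(\Phi^{t\Delta}\omega),\qquad z_t=x_t+\sigma\eta_t ,
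\]
where $\sigma>0$ and the $\eta_t$ are independent standard Gaussian vectors. Let $\nu_k$ be the law of $z_{1:k}=(z_1,\dots,z_k)$. The target of the regression is
\begin{equation}\label{target}
g_k(w)=\E[z_{k+1}\mid z_{1:k}=w]
=\frac{\int x_{k+1}(\omega)\,e^{-|w-x_{1:k}(\omega)|^2/2\sigma^2}\,d\mu(\omega)}{\int e^{-|w-x_{1:k}(\omega)|^2/2\sigma^2}\,d\mu(\omega)} .
\end{equation}
An \emph{estimator} is a family of measurable functions $g_k^\epsilon$, $m\le k<2m$, with $|g_k^\epsilon|\le R$. Its error and its residual variances are
\[
\epsilon=\max_k\|g^\epsilon_k-g_k\|_{L^2(\nu_k)},\qquad
\hat\sigma_k^2=\frac1d\,\E|z_{k+1}-g_k^\epsilon(z_{1:k})|^2\ge\sigma^2 .
\]
Given an initial history $\hat z_{1-m:0}$ and independent standard Gaussian vectors $\xi_t$, the closure model is
\begin{equation}\label{closure}
\hat x_t=g^\epsilon_{k_t}(\hat z_{t-k_t:t-1}),\qquad \hat z_t=\hat x_t+\hat\sigma_{k_t}\xi_t,\qquad t\ge1 .
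\end{equation}
Its prediction of the resolved variables is $\hat x_t$.

This is the closure of \cite{HJLY} for the series $z_t$. There, $x_{t+1}=\bar{\mathcal F}(x_t)+\theta_t$ with $\bar{\mathcal F}$ known, and the identifiable unresolved variable $\theta_t$ is found by subtraction. If the subtraction is applied to $z_t$, a history of pairs $(z_t,\theta_t)$ is equivalent to a history of $z$ that is one step longer. The regression function for $\theta_{t+1}$ is then $g_k-\bar{\mathcal F}(z_{t+1})$, with the same residual.

We consider two choices of memory length:
\[
\text{\emph{sliding:}}\quad k_t=m,\qquad\qquad
\text{\emph{refreshed:}}\quad k_t=m+\big((t-1)\bmod m\big).
\]
The first is used in \cite{HJLY}. The second describes a recurrent network that runs for $m$ steps, is reset, and rereads its last $m$ outputs. In both cases the blocks $\hat W_j=\hat z_{(j-1)m+1:jm}$ form a Markov chain, whose kernel we denote by $\hat P$. The corresponding blocks $W_j$ of the training series have law $\nu:=\nu_m$. For measures, $\|\cdot\|$ denotes the total variation distance, that is, the supremum over events.

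\begin{lemma}\label{lem1}
For every estimator and either memory, $\hat P$ has a unique invariant probability $\hat\nu$, which attracts every initial law geometrically. Every probability $\lambda$ satisfies
\begin{equation}\label{doeblin}
\|\lambda-\hat\nu\|\le 2e^{2mR^2/\sigma^2}\|\lambda\hat P-\lambda\| .
\end{equation}
As $\epsilon\to0$ with $m$ and $\sigma$ fixed, $\hat\nu$ converges in total variation to the equilibrium for $\epsilon=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Existence is therefore easy. Identifying $\hat\nu$ is harder, because the constant in \eqref{doeblin} is exponential in $m$ while the error of the Gaussian approximation is only polynomially small.

\medskip
\noindent{\bf Example:} Without training noise, even $\epsilon=0$ does not imply stability. Let $x_t=\cos(\omega+t\Delta)$ and $\sigma=0$, and put $r_t=x_t-2\cos(\Delta)x_{t-1}+x_{t-2}$, which vanishes on the data. For every $a$, the predictor $2\cos(\Delta)x_t-x_{t-1}+ar_t$ has zero error. Its iterates satisfy $r_{t+1}=ar_t$, so they are repelled from the true orbits when $|a|>1$. This is the spurious instability of \cite{DG,BD}. When $\sigma>0$, formula \eqref{target} determines the predictor on all histories.

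\subsection{Arbitrary invariant measures}

We begin with what follows from a one-step comparison.

\begin{theorem}\label{thm1}
Let Assumption~\ref{as1} hold, with either memory.
\begin{enumerate}
\item[(i)] Fix $\sigma>0$ and $\delta>0$. For every estimator and every $J\ge1$,
\[
\|\nu\hat P^J-\nu\|^2\le C_\delta\,J\,(m^{-1+\delta}+m\epsilon^2).
\]
\item[(ii)] If $\epsilon=0$ and $\sigma^2=m/\sqrt{\log m}$, then $\|\hat\nu-\nu\|\le m^{-1/2+o(1)}$, and the equilibrium law of $\hat x_1$ converges weakly to the law of $x_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Part (i) stops before times of order $1/\Delta$. Part (ii) needs a noise that is far larger than the signal. From now on $\sigma$ is fixed, and it may be as small as one likes.

\subsection{Stability}

We call an estimator \emph{accurate} if, for each $k$,
\begin{equation}\label{accurate}
|g_k^\epsilon(w)-g_k(w)|\le\sigma m^{-2}\quad\text{whenever}\quad\max_i|w_i|\le\sigma m .
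\end{equation}
The exact regression function is accurate, and Section~\ref{sec3} gives an accurate estimator from finite data.

\begin{theorem}\label{thm2}
Let Assumption~\ref{as1} hold and fix $\sigma>0$. Use refreshed memory and an accurate estimator. For every $\delta>0$ there is $c>0$ such that the following holds for all large $m$, every initial history, and every $j\ge1$. With probability at least $1-e^{-m^c}$, there is $\omega\in\Lambda$ with
\[
|\hat x_{jm+t}-x_t(\omega)|\le\frac{m^\delta}{\sqrt t},\qquad 1\le t\le m .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

However unphysical its initial history, the closure thus settles on a true trajectory within each later block. The trajectory may depend on the block. The resolved variables need not determine the full state, and $\tau$ may be arbitrarily short.

\subsection{Convergence of the equilibrium}

To know how often each trajectory is chosen, we need some information on $\mu$.

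\begin{assumption}\label{as2}
There are $c,D>0$ such that
\begin{equation}\label{mass}
\mu(B(\omega,r))\ge c\,r^D\qquad\text{for all }\omega\in\Lambda,\ 0<r\le1 .
\end{equation}
In addition, at least one of the following holds.
\begin{enumerate}
\item[(P)] $\Var_\mu(G)\le C\int|\nabla G|^2d\mu$ for all $G\in C^1(\R^n)$.
\item[(M)] $|\Cov_\mu(G,G\circ\Phi^s)|\le Cs^{-(D+2)}\|G\|_{\rm Lip}^2$ for all $s\ge1$ and all Lipschitz $G:\Lambda\to\R$, where $\|G\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.
\end{enumerate}
\end{assumption}

Conditions \eqref{mass} and (P) do not involve the dynamics. Condition (M) allows singular measures on fractal attractors.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{as1} and \ref{as2} hold and fix $\sigma>0$. Use refreshed memory and an accurate estimator. For every $\delta>0$, the equilibrium law of two consecutive blocks satisfies
\begin{equation}\label{main}
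\|\hat\nu\otimes\hat P-\nu_{2m}\|\le C_\delta\,m^{-1/2+\delta}.
\end{equation}
The closure in equilibrium can be coupled with the true stationary process so that
\[
\max_{1\le t\le m}|\hat x_t-x_t|\le m^{-1/2+\delta}
\]
with probability at least $1-C_\delta m^{-1/2+\delta}$. If $s\mapsto X(\Phi^s\omega)$ is real analytic for all $\omega\in\Lambda$, then for every $T>0$ there are couplings under which $\max_{1\le t\le T/\Delta}|\hat x_t-x_t|\to0$ in probability as $\Delta\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The last two statements concern the noiseless series $x_t$, although $\sigma$ does not tend to zero. For polynomial systems and observables, they give the equilibrium distribution and all multi-time correlations, including those at lags longer than the memory.

Two consequences are immediate. Since $\hat P$ contracts total variation, $\sup_J\|\nu\hat P^J-\nu\|\le2\|\hat\nu-\nu\|$, so a closure started from the data has correct statistics at all times. Also, by Lemma~\ref{lem1}, \eqref{main} holds in the limit $\epsilon\to0$ for any bounded $L^2$-consistent learning method, with no condition on its derivatives.

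The proof rests on the following balance. The Gaussian approximation costs about $m^{-1}$ in relative entropy per block. A system that does not mix relaxes only by diffusion, which can take $m$ blocks, so these two numbers alone give no convergence. However, later predictions depend on a block essentially through its slowly varying part. We show that the cost on that part is only about $m^{-2}$.

\section{Learning via Kernel Regression}\label{sec3}

Suppose that we observe $N$ segments $x_{1:2m}(\omega_i)$, with $\omega_1,\dots,\omega_N$ drawn independently from $\mu$. Consider the empirical squared loss, averaged over the injected noise. Its minimizer over all functions is \eqref{target} with $\mu$ replaced by $N^{-1}\sum_i\delta_{\omega_i}$. This is the Nadaraya--Watson estimator with a Gaussian kernel of bandwidth $\sigma$, and it uses only the resolved variables.

\begin{theorem}\label{thm4}
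Let Assumption~\ref{as1} and \eqref{mass} hold, and fix $\sigma>0$. If $m$ is large and $N\ge m^{5D+7}$, this estimator is accurate with probability at least $1-e^{-cm}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

The sample size is polynomial in $m$, although the inputs have dimension of order $md$. We have not optimized the exponent. The proofs of Theorems~\ref{thm2} and \ref{thm3} use the residual variance only through the bound $0\le\hat\sigma_k^2-\sigma^2\le C_\delta m^{-1+\delta}$. One may therefore take $\hat\sigma_k=\sigma$, and the closure is then fully determined by the data.

\section{Examples}\label{sec4}

\subsection{Hamiltonian systems and the nonlinear Schr\"odinger equation}

Suppose that $\mu$ has a density bounded above and below on a compact connected smooth submanifold or on a convex body. Then \eqref{mass} holds with $D$ equal to the dimension, and (P) is the classical Poincar\'e inequality. Theorem~\ref{thm3} therefore applies to the Liouville measure on a compact connected regular energy surface of any smooth Hamiltonian. The motion may be integrable, chaotic, or a mixture of both. When it is not ergodic, the single ergodic equilibrium of the closure still gives the correct ensemble statistics.

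The truncated nonlinear Schr\"odinger equation studied in \cite{HJLY} has the Hamiltonian
\[
H=\sum_{|k|\le K}k^2|u_k|^2+\frac1{4\pi}\int_0^{2\pi}|u|^4dx,
\]
which is convex and coercive. The Gibbs measure conditioned on $\{H\le H_0\}$ thus satisfies Assumption~\ref{as2} for every $H_0>0$ and every temperature. All conclusions of Theorem~\ref{thm3} hold for the closure of the single mode $u_0$.

\subsection{The Lorenz attractor}

Let $\mu$ be the physical measure of the classical Lorenz equations. Correlations of H\"older observables decay exponentially \cite{AM}, which gives (M). To check \eqref{mass}, we use the geometric description of the attractor \cite{Tucker,AP,AMV}. It provides a cross-section $\Sigma$, with a $C^1$ foliation by stable curves parametrized by an interval $I$, that has the following properties.
\begin{enumerate}
\item[(a)] If $a,a'$ lie on the same stable curve, there is $|u|\le C$ such that $|\Phi^sa-\Phi^{s+u}a'|\le Ce^{-cs}$ for all $s\ge0$.
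\item[(b)] Long flights between returns occur only near the saddle at the origin, where the flow is $C^1$-linearizable. Hence every point of $\Lambda$ is within $Ce^{-cs}$ of $\bigcup_{0\le u\le s}\Phi^u\Sigma$.
\item[(c)] The quotient map on $I$ has finitely many monotone H\"older branches, and finitely many forward images of any subinterval cover $I$ up to finitely many points. The measure $\mu$ is the suspension of a measure on $\Sigma$ whose projection to $I$ is invariant and has a density bounded below on some subinterval.
\end{enumerate}
By pulling back to that subinterval, (c) shows that every interval of length $\ell$ in $I$ has mass at least $c\ell^{C}$.

Now take $\omega\in\Lambda$ and a small $r$. Choose $s=C_1\log(1/r)$ so that the bound in (a) is at most $r/4$. The Lipschitz constant of $\Phi^s$ grows at most exponentially. Applying (b) to $\Phi^{-s}\omega$, we find $a\in\Sigma$ and $s\le s'\le C_2\log(1/r)$ with $|\Phi^{s'}a-\omega|\le r/4$. Consider the stable curves that pass within $r^{C_3}$ of $a$, with $C_3$ large. By (a), each of their points enters $B(\omega,3r/4)$ at a time $s'+O(1)$, and then stays in $B(\omega,r)$ for a time at least $cr$. These curves have mass at least $cr^{C_4}$. Hence $\mu(B(\omega,r))\ge cr^{C_4+1}$.

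Theorem~\ref{thm3} thus applies to every smooth observable. This includes the third coordinate, whose delay maps are never injective because of the symmetry of the equations.

\subsection{The Kuramoto--Sivashinsky equation}

For the Galerkin truncation used in \cite{HJLY}, Theorems~\ref{thm1} and \ref{thm2} apply to every compactly supported invariant measure and any set of resolved modes. We do not know whether the physical measure satisfies Assumption~\ref{as2}.

\section{Summary}\label{sec5}

One-step least squares on noise-injected data, together with Gaussian residual noise and a periodically refreshed memory, gives a stable closure of any smooth flow on a compact invariant set when the time step is small. Its equilibrium converges to the true one for the conservative and rapidly mixing systems of Assumption~\ref{as2}, whichever variables are resolved.

Three questions remain open. We have not proved Theorems~\ref{thm2} and \ref{thm3} for sliding memory. We do not know whether Assumption~\ref{as2} can be replaced by ergodicity at a fixed noise level. Finally, for estimators that are controlled only in $L^2$, our infinite-time conclusion requires $\epsilon\to0$ before $\Delta\to0$.

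\appendix

\section{Proof of Theorem~\ref{thm1}}\label{appA}

Dividing $X$ by $\sigma$, we take $\sigma=1$ unless stated otherwise. Constants do not depend on $m$. We use the following inequalities for probability densities $f,f'$ \cite[Section 2.4]{Tsybakov}, where $\KL=\KL(f\,|\,f')$:
\[
\|f-f'\|^2\le\tfrac12\KL,\qquad \|f-f'\|\le1-\tfrac12e^{-\KL},\qquad
\|f-f'\|^2\le1-\Big(\int\!\sqrt{ff'}\Big)^2,
\]
and $\int(\sqrt f-\sqrt{f'})^2\le\KL\le\chi^2(f\,|\,f')$.

\begin{proof}[Proof of Lemma~\ref{lem1}]
At each step, $\hat P(w,\cdot)$ and $\hat P(w',\cdot)$ use Gaussians of equal variance, at least $1$, whose means differ by at most $2R$. Their relative entropy is at most $2mR^2$, so their distance is at most $1-\frac12e^{-2mR^2}$. Thus $\hat P$ is a strict contraction with this factor, which gives existence, uniqueness, geometric convergence and \eqref{doeblin}.

Let $\lambda$ be the equilibrium for $\epsilon=0$. Since $\nu_k$ has a positive density, $g_k^\epsilon\to g_k$ in probability under every absolutely continuous law as $\epsilon\to0$. The variances also converge. The chain rule for relative entropy and bounded convergence give $\|\lambda\hat P-\lambda\|\to0$, and \eqref{doeblin} finishes the proof.
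\end{proof}

We compare the closure with the chain that samples from the true conditional laws. Let $\langle\cdot\rangle_t$ be the average over the posterior law of $\omega$, given the $k_t$ values that precede time $t$. Put
\[
\bar x_t=\langle x_t\rangle_t,\qquad u_t=x_t-\bar x_t,\qquad V_t=\langle u_tu_t^\top\rangle_t .
\]
If $\phi$ is the standard Gaussian density, the conditional density of $z_t$ is
\begin{equation}\label{rho}
\rho_t(z)=\phi(\zeta)\,\big\langle e^{\zeta\cdot u_t-|u_t|^2/2}\big\rangle_t,\qquad\zeta=z-\bar x_t .
\end{equation}
The \emph{exact chain} draws each new value from $\rho_t$, and we denote its block kernel by $P$. If it starts from $\nu$, then by stationarity and induction its input at time $t$ has law $\nu_{k_t}$. In particular $\nu P=\nu$. For refreshed memory, $P(w,\cdot)$ is the true law of $W_1$ given $W_0=w$, so that $\nu\otimes P=\nu_{2m}$.

We call a family of events \emph{negligible} if, for some $c>0$ and all large $m$, its probabilities are at most $e^{-m^c}$, uniformly in any other parameters. Unions of polynomially many such events are negligible. Adapting a notation of \cite{EKY}, we write $Y\prec b$ or $Y=O_\prec(b)$ if $\{|Y|>m^\delta b\}$ is negligible for every $\delta>0$. We will use the following fact repeatedly.
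\begin{enumerate}
\item[(F)] Suppose that $|Y|\le b$ off a negligible event, where $b\ge m^{-C}$ is deterministic and $\E|Y|^2\le m^C$. Then $\E|Y|\le2b$ for large $m$. For any $\sigma$-field $\mathcal G$, also $\E[\,|Y|\mid\mathcal G]\le2b$ off a negligible event.
\end{enumerate}
Indeed, $\E[\,|Y|;|Y|>b]\le m^{C/2}e^{-m^c/2}$, and Markov's inequality applies.

\begin{lemma}\label{lem2}
Let $\omega$ have any law $Q$ on $\Lambda$, and let $z_t=x_t(\omega)+\eta_t$. Uniformly in $Q$ and $1\le t\le2m$,
\[
x_t-\E[x_t\mid z_{1:t-1}]\prec t^{-1/2}.
\]
\end{lemma}
\begin{proof}
For integers $p,\ell\ge1$, consider the extrapolation formula
\begin{equation}\label{extrap}
\tilde x_t=\frac1\ell\sum_{j=1}^\ell\sum_{i=1}^p(-1)^{i-1}\binom pi z_{t-ij}.
\end{equation}
It is exact on polynomial sequences of degree less than $p$. Its weights are at most $2^p/\ell$ in absolute value and their absolute values sum to at most $2^p$. Their squares therefore sum to at most $4^p/\ell$. Its bias is an average of $p$-th differences of $x$, which is $O((\ell\Delta)^p)$.

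Fix $0<\delta<1$ and $p\ge1/\delta$. For $t\ge m^\delta$, take $\ell=\lfloor tm^{-\delta}\rfloor$, so that $p\ell<t$ for large $m$. Then $\tilde x_t-x_t$ is the sum of a bias $O(1/m)$ and a Gaussian of variance $O(m^\delta/t)$. For $t<m^\delta$, take $\tilde x_t=0$. In both cases $|\tilde x_t-x_t|\le m^\delta t^{-1/2}$ off a negligible event. Since $\tilde x_t$ is a function of $z_{1:t-1}$, (F) gives $|\tilde x_t-\E[x_t\mid z_{1:t-1}]|\le2m^\delta t^{-1/2}$ off a negligible event.
\end{proof}

Since $k_t\ge m$, the lemma and (F) show that, under the true law and for every $q\ge1$,
\begin{equation}\label{moments}
u_t\prec m^{-1/2},\qquad\langle|u_t|^q\rangle_t\prec m^{-q/2},\qquad\E|u_t|^q\le C_{\delta,q}\,m^{-q/2+\delta}.
\end{equation}

We now prove the theorem. Let $u,u'$ be independent posterior copies of $u_t$. They are centered and bounded by $2R$. As in \cite{CNW,RP}, a Gaussian integration in \eqref{rho} gives
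\begin{equation}\label{onestep}
\KL\big(\rho_t\,|\,\mathcal N(\bar x_t,I)\big)\le\chi^2\big(\rho_t\,|\,\mathcal N(\bar x_t,I)\big)=\langle e^{u\cdot u'}\rangle_t-1\le\tfrac12e^{4R^2}(\tr V_t)^2 .
\end{equation}

For (i), the matched variance minimizes the expected relative entropy from $\rho_t$ to $\mathcal N(g^\epsilon_{k_t},\hat\sigma^2I)$ over constants $\hat\sigma$. This expectation is therefore at most its value at $\hat\sigma=1$. By \eqref{moments} and \eqref{onestep}, that value is at most $C_\delta m^{-2+\delta}+\epsilon^2/2$. Summing over $Jm$ steps bounds the relative entropy between the path laws of the exact chain and the closure. Pinsker's inequality gives (i).

For (ii), division by $\sigma$ replaces $R$ by $R/\sigma$. Both $\tr V_t$ and the excess of the residual variance over $1$ are then $O(\sigma^{-2})$. The kernels $P(w,\cdot)$ and $\hat P(w,\cdot)$ thus both have relative entropy $O(m\sigma^{-4})$ with respect to the closure with unit variance. By \eqref{doeblin},
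\[
\|\nu-\hat\nu\|\le Ce^{2R^2\sqrt{\log m}}\sqrt m\,\sigma^{-2}=m^{-1/2+o(1)} .
\]
In the original units, comparison with the average of the last $\ell$ values gives
\[
\E|g_m(W_0)-x_1|^2\le d\sigma^2/\ell+C(\ell/m)^2 .
\]
This tends to zero for $\ell=\lfloor m(\log m)^{-1/4}\rfloor$. Since $\hat x_1=g_m(\hat W_0)$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm2}}\label{appB}

In this appendix and the next, the memory is refreshed and the estimator is accurate. Let $\mathcal B$ be the set of blocks whose entries have norm at most $m$. All our kernels have bounded means and Gaussian noise, so $\mathcal B^c$ is negligible under each of them, from every starting point. It is therefore negligible under $\nu$ and $\hat\nu$ as well. By \eqref{accurate} and \eqref{moments},
\begin{equation}\label{beta}
0\le\beta_t:=\hat\sigma_{k_t}^2-1\le C_\delta m^{-1+\delta}\qquad\text{for every }\delta>0 .
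\end{equation}

Given $0<\delta<1$, we partition $\{1,\dots,m\}$ into $O(m^\delta)$ intervals of length at most $m^{1-\delta}$, and we fix an integer $p\ge10/\delta$. By Taylor's formula, on each interval
\begin{equation}\label{taylor}
x_t(\omega)=B_t\alpha(\omega)+O(m^{-10}),\qquad\omega\in\Lambda .
\end{equation}
Here $B_t=(1,t\Delta,\dots,(t\Delta)^{p-1})\otimes I_d$, the index $t$ is counted from the start of the interval, and $\alpha(\omega)\in\R^{pd}$ is uniformly bounded.

The next lemma is the main stability estimate. It uses a volume argument of the kind familiar from data-rate theorems in control \cite{NE}. Predictive variance expands the space of sufficient statistics, and this space has little room to expand.

\begin{lemma}\label{lem3}
For $w\in\mathcal B$, every family of events that is negligible under $P(w,\cdot)$ is negligible under $\hat P(w,\cdot)$.
\end{lemma}
\begin{proof}
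\emph{Step 1: reduction.} Let $\hat P_1$ be the closure with means $g^\epsilon_k$ and unit variance. Let $\hat P_0$ be the closure with means $g_k$ and unit variance. By \eqref{beta}, the second moment of $d\hat P/d\hat P_1$ under $\hat P_1$ is $\prod_t(1-\beta_t^2)^{-d/2}\le2$. By \eqref{accurate}, on $\mathcal B$ we have
\[
\log(d\hat P_1/d\hat P_0)\le m\cdot m^{-2}(m+R)\le2 .
\]
It is therefore enough to treat $\hat P_0$.

Jensen's inequality in \eqref{rho} gives $\rho_t(z)\ge\phi(z-\bar x_t)e^{-\tr V_t/2}$. For any event $\mathcal A$ and any $\delta'>0$, it follows that
\[
\hat P_0(w,\mathcal A)\le e^{m^{\delta'}}P(w,\mathcal A)+\hat P_0\Big(w,\ \sum_{t=1}^m\tr V_t>2m^{\delta'}\Big).
\]
Since $\delta'$ can be taken arbitrarily small, it remains to prove that
\begin{equation}\label{budget}
\sum_{t=1}^m\tr V_t\prec1\qquad\text{under }\hat P_0(w,\cdot),\text{ uniformly in }w .
\end{equation}

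\emph{Step 2: a finite-dimensional model.} Fix $\delta$ and one interval of the partition, relabeled as $1\le t\le k$. Condition on all earlier values. Nothing is dropped from the memory within a block. Hence $\bar x_t$ and $V_t$ are the posterior mean and covariance of $x_t$ given $z_{1:t-1}$, for some prior $Q$ on $\Lambda$. The bounds below do not depend on $Q$. Define the convex functions
\[
\psi_t(S)=\log\int\exp\Big(S\cdot\alpha-\frac12\sum_{i<t}|B_i\alpha|^2\Big)dQ,\qquad S\in\R^{pd}.
\]
For $|a|\le m^{-10}$, let $\mathbb P^a$ be the law of $z_{1:k}$ generated by
\[
S_0=a,\qquad z_t=B_t\nabla\psi_t(S_{t-1})+\xi_t,\qquad S_t=S_{t-1}+B_t^\top z_t ,
\]
and put $V_t^a=B_t\nabla^2\psi_t(S_{t-1})B_t^\top$.

Consider a path with $\max_t|z_t|\le m$. By \eqref{taylor}, the exponent in $\psi_t(S_{t-1})$ differs by $O(m^{-8})$ from the true log-likelihood $\sum_{i<t}(z_i\cdot x_i-|x_i|^2/2)$, uniformly in $\omega$. Consequently
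\[
B_t\nabla\psi_t(S_{t-1})=\bar x_t+O(m^{-8}),\qquad V^a_t=V_t+O(m^{-8}).
\]
On such paths, the density of $\mathbb P^a$ and the conditional density under $\hat P_0$ differ by a factor $e^{O(m^{-6})}$. The remaining paths are negligible.

\emph{Step 3: volume.} Fix $\xi_{1:k}$. The map from $S_{t-1}$ to $S_t$ is
\[
S\mapsto S+B_t^\top B_t\nabla\psi_t(S)+B_t^\top\xi_t .
\]
It is injective. Indeed, suppose that $S$ and $S'$ have the same image, and put $e=\nabla\psi_t(S)-\nabla\psi_t(S')$. Then $S-S'=-B_t^\top B_te$, and convexity gives $0\le e\cdot(S-S')=-|B_te|^2$. Thus $B_te=0$ and $S=S'$.

The Jacobian determinant of this map is $\det(I+V_t^a)\ge1+\tr V_t^a\ge e^{c\tr V_t^a}$, where we used that $\tr V_t^a$ is bounded. Since $\nabla\psi_t$ is bounded, the composition $a\mapsto S_k$ sends the ball $\{|a|\le m^{-10}\}$ into the ball of radius $Cm$ centered at $\sum_tB_t^\top\xi_t$. By the change of variables formula, the average of $\exp(c\sum_t\tr V_t^a)$ over $|a|\le m^{-10}$ is at most $(Cm^{11})^{pd}$.

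Taking expectations in $\xi$, we find one $a$ for which
\[
\E^a\exp\Big(c\sum_{t\le k}\tr V_t^a\Big)\le(Cm^{11})^{pd}.
\]
The event $\sum_{t\le k}\tr V_t^a>m^\delta$ is then negligible under $\mathbb P^a$. By Step 2, the event $\sum_{t\le k}\tr V_t>2m^\delta$ is negligible under $\hat P_0$. Summing over the intervals bounds the sum in \eqref{budget} by $Cm^{2\delta}$ off a negligible event. Since $\delta$ is arbitrary, \eqref{budget} follows.
\end{proof}

To prove the theorem, note that under $P(w,\cdot)$ the new block is a noisy observation of a true orbit, whose prior is the posterior given $w$. By Lemma~\ref{lem2}, off a negligible event some $\omega\in\Lambda$ satisfies $|\bar x_t-x_t(\omega)|\le\frac12m^\delta t^{-1/2}$ for all $t\le m$. This event depends only on $w$ and the new block. By Lemma~\ref{lem3}, the same conclusion holds under $\hat P(w,\cdot)$ for $w\in\mathcal B$. For $j\ge1$, both $\hat W_j$ and $\hat W_{j+1}$ lie in $\mathcal B$ off a negligible event, and then the predictions differ from the posterior means by at most $m^{-2}$. The Markov property completes the proof. \qed

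\section{Proof of Theorem~\ref{thm3}}\label{appC}

Put $Z(\omega)=x_{1:m}(\omega)$. On a ball containing $\Lambda$ in its interior, $Z$ is $\kappa\sqrt m$-Lipschitz for some constant $\kappa\ge1$. For $F\in L^2(\nu)$, define
\[
KF(\omega)=\E[F(W_1)\mid\omega],\qquad\mathcal E(F)=\E\big(F(W_0)-F(W_1)\big)^2 ,
\]
where the expectations are under the true law. Assumption~\ref{as2} enters only through the next lemma.

\begin{lemma}\label{lem4}
We have $\sup_\Lambda|KF|^2\le Cm^{D/2}\|F\|^2_{L^2(\nu)}$ and $\Var_\nu(F)\le Cm\,\mathcal E(F)$.
\end{lemma}
\begin{proof}
Let $\bar F(a)=\E F(a+\eta)$, with $\eta$ standard Gaussian in $\R^{md}$. Then $KF=\bar F\circ Z$ and $\nabla\bar F(a)=\E[F(a+\eta)\eta]$. For a unit vector $e$,
\[
\int\big(1+(e\cdot(w-a))^2\big)\frac{\phi(w-a)^2}{\phi(w-a')}\,dw\le(2+|a-a'|^2)\,e^{|a-a'|^2}.
\]
By the Cauchy--Schwarz inequality, $|\bar F(a)|^2+|\nabla\bar F(a)|^2\le6e^4\,\E F(a'+\eta)^2$ whenever $|a-a'|\le2$.

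Let $\omega\in\Lambda$ and $|a-Z(\omega)|\le1$. We average this inequality over $a'=Z(\omega')$, with $\omega'$ distributed according to $\mu$ on $B(\omega,1/(\kappa\sqrt m))$. By \eqref{mass},
\[
|\bar F(a)|^2+|\nabla\bar F(a)|^2\le Cm^{D/2}\|F\|^2_{L^2(\nu)} .
\]
This proves the first claim. It also gives $\|KF\|^2_{\rm Lip}\le Cm^{1+D/2}\|F\|^2_{L^2(\nu)}$, by using the gradient bound when $|Z(\omega)-Z(\omega')|\le1$ and the supremum bound otherwise.

Assume (M), and let $F$ have mean zero. Distinct blocks are independent given $\omega$, so
\[
\E[F(W_1)F(W_{1+j})]=\Cov_\mu(KF,KF\circ\Phi^{j\tau})\le Cj^{-(D+2)}m^{1+D/2}\Var_\nu(F).
\]
For some $j=O(\sqrt m)$, this is at most $\frac12\Var_\nu(F)$. Then
\[
\Var_\nu(F)\le\E\big(F(W_1)-F(W_{1+j})\big)^2\le j^2\mathcal E(F).
\]

Assume instead (P). Bessel's inequality gives $|\nabla\bar F(a)|^2\le\Var F(a+\eta)$. Hence $|\nabla KF(\omega)|^2\le\kappa^2m\Var(F(W_1)\mid\omega)$ on $\Lambda$, and
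\[
\Var_\nu(F)=\E\Var(F(W_1)\mid\omega)+\Var_\mu(KF)\le Cm\,\E\Var(F(W_1)\mid\omega).
\]
By conditional independence, the last expectation is at most $\mathcal E(F)/2$.
\end{proof}

\begin{lemma}\label{lem5}
An event for $(W_0,W_1)$ that is negligible under $\nu\otimes P$ is also negligible under $\nu\otimes\hat P$, $\hat\nu\otimes P$ and $\hat\nu\otimes\hat P$.
\end{lemma}
\begin{proof}
First let $\mathcal N$ be a $\nu$-negligible set of blocks. Each $P(w,\cdot)$ is a mixture of the laws of $Z(\omega)+\eta$ with $\omega\in\Lambda$. Lemma~\ref{lem4} gives $P(w,\mathcal N)\le Cm^{D/4}\nu(\mathcal N)^{1/2}$ for all $w$. By Lemma~\ref{lem3} and $\hat\nu=\hat\nu\hat P$, the set $\mathcal N$ is $\hat\nu$-negligible.

Now let $(\nu\otimes P)(\mathcal A)\le e^{-m^c}$, and let $\mathcal A_w$ be the section of $\mathcal A$ at $W_0=w$. The set
\[
\mathcal N=\mathcal B^c\cup\{w:P(w,\mathcal A_w)>e^{-m^c/2}\}
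\]
is negligible under $\nu$, and hence under $\hat\nu$. For $w\notin\mathcal N$, the sections are uniformly negligible under $P(w,\cdot)$, and hence under $\hat P(w,\cdot)$ by Lemma~\ref{lem3}.
\end{proof}

Fix a small $\delta>0$, with the partition and the degree $p$ used in \eqref{taylor}. Let $\Pi$ be the orthogonal projection of $\R^{md}$ onto the sequences that are polynomial of degree less than $p$ on each interval. Then $|Z-\Pi Z|\le Cm^{-9}$ on $\Lambda$. Define
\[
L=\frac{d\hat P(W_0,\cdot)}{dP(W_0,\cdot)}(W_1),\qquad\bar L=\E[L\mid W_0,\Pi W_1],
\]
where the expectation is under the true law. Thus $\bar L$ is the likelihood ratio for $\Pi W_1$ given $W_0$. It is much closer to $1$ than $L$ is.

\begin{lemma}\label{lem6}
Under $\nu\otimes P$, we have $L-1\prec m^{-1/2}$ and $\bar L-1\prec m^{-1+\delta}$.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion of $L$.} Put $\zeta_t=z_t-\bar x_t=\eta_t+u_t$, so that $\zeta_t\prec1$. Let $H_2(\zeta)=\zeta\zeta^\top-I$ and $H_3(\zeta)$ be the Hermite tensors, and let a colon denote contraction. For $|u|\le2R$,
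\[
e^{\zeta\cdot u-|u|^2/2}=1+\zeta\cdot u+\tfrac12u^{\otimes2}:H_2(\zeta)+\tfrac16u^{\otimes3}:H_3(\zeta)+O\big(|u|^4(1+|\zeta|)^4e^{|\zeta||u|}\big).
\]
We set $\zeta=\zeta_t$ and average $u$ over the posterior. By \eqref{moments} and Markov's inequality, there is $c\in(0,1/2)$ such that, off a negligible event, the posterior probability of $|u|>m^{-1/4}$ is at most $e^{-m^c}$ and $|\zeta_t|\le m^{c/2}$. The average of the remainder is therefore $O_\prec(m^{-2})$. With $T_t=\langle u_t^{\otimes3}\rangle_t$, formula \eqref{rho} gives
\[
\log\frac{\rho_t(z_t)}{\phi(\zeta_t)}=\tfrac12V_t:H_2(\zeta_t)+\tfrac16T_t:H_3(\zeta_t)+O_\prec(m^{-2}).
\]
By \eqref{accurate} and \eqref{beta}, the Gaussian density $\hat\rho_t$ of the closure satisfies
\[
\log\frac{\hat\rho_t(z_t)}{\phi(\zeta_t)}=\tfrac12\beta_tI:H_2(\zeta_t)+O_\prec(m^{-2}).
\]
Put $A_t=\frac12(\beta_tI-V_t)$. We have $A_t\prec m^{-1}$, $T_t\prec m^{-3/2}$ and $u_t\prec m^{-1/2}$. Substituting $\zeta_t=\eta_t+u_t$, we obtain
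\[
\log\frac{\hat\rho_t(z_t)}{\rho_t(z_t)}=A_t:H_2(\eta_t)+2\eta_t\cdot A_tu_t-\tfrac16T_t:H_3(\eta_t)+O_\prec(m^{-2}).
\]

The coefficients $A_t$, $A_tu_t$ and $T_t$ are functions of $\omega$ and the noises before time $t$. If $a_t\prec b$ has this property and $h$ is a fixed polynomial of Gaussian mean zero, then $\sum_{t\le m}a_th(\eta_t)\prec b\sqrt m$. To see this, truncate $a_t$ at $m^{\delta'}b$ and $h(\eta_t)$ at $m^{\delta'}$, recenter the latter, and apply Azuma's inequality. The recentering is smaller than any power of $m$. It follows that
\[
\log L=M+O_\prec(m^{-1}),\qquad M:=\sum_{t=1}^mA_t:H_2(\eta_t)\prec m^{-1/2}.
\]
Hence $L=1+M+Y$ with $Y\prec m^{-1}$. This proves the first claim.

\emph{Step 2: projection of $M$.} Let $\mathcal H_t$ be generated by $\omega$, the noises up to time $t$, and $\Pi\eta_{1:m}$. Then $(W_0,\Pi W_1)$ is $\mathcal H_0$-measurable and $A_t$ is $\mathcal H_{t-1}$-measurable.

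Let $t^*$ be the right endpoint of the interval that contains $t$. Given the noises before time $t$, the information in $\Pi\eta_{1:m}$ about $\eta_{t:t^*}$ is exactly its orthogonal projection onto polynomials of degree less than $p$ on $\{t,\dots,t^*\}$. Let $\bar\eta_t$ be the value of this projection at $t$. Then $\bar\eta_t\sim\mathcal N(0,\gamma_tI)$, and the law of $\eta_t$ given $\mathcal H_{t-1}$ is $\mathcal N(\bar\eta_t,(1-\gamma_t)I)$, where
\[
\gamma_t=\sup_{\deg q<p}\frac{q(t)^2}{\sum_{i=t}^{t^*}q(i)^2}\le\frac C{t^*-t+1}.
\]
If $t^*-t\ge p$, this bound follows from the weights in \eqref{extrap}, with time reversed and $\ell=\lfloor(t^*-t)/p\rfloor$. Otherwise it follows from $\gamma_t\le1$. In particular, $\sum_t\gamma_t\le Cm^\delta\log m$.

By the tower property, $M$ has the same conditional expectation given $(W_0,\Pi W_1)$ as
\[
\sum_{t=1}^m\E[A_t:H_2(\eta_t)\mid\mathcal H_{t-1}]=\sum_{t=1}^mA_t:(\bar\eta_t\bar\eta_t^\top-\gamma_tI)\prec m^{-1}\sum_{t=1}^m\gamma_t .
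\]
Fact (F) now gives $\E[M\mid W_0,\Pi W_1]\prec m^{-1+\delta}$.

\emph{Step 3: projection of $Y$.} The variable $Y-L\mathbf 1_{L>2}$ is $O_\prec(m^{-1})$ and has a polynomially bounded second moment, so (F) applies to it. The remaining part has expectation $\E[L;L>2]=(\nu\otimes\hat P)(L>2)$. This is at most $e^{-m^c}$ by Step 1 and Lemma~\ref{lem5}. By Markov's inequality, $\E[Y\mid W_0,\Pi W_1]\prec m^{-1}$, which proves the second claim.
\end{proof}

We now prove the theorem. Write $\hat\E$ for the expectation under $\hat\nu\otimes\hat P$, and put $S_j=\Pi W_j$. Let $\pi$ and $\hat\pi$ be the laws of $(S_0,S_1)$ under $\nu\otimes P$ and $\hat\nu\otimes\hat P$. Each has two equal marginals. Put $h=d\hat\pi/d\pi$ and $f=d(\Pi_*\hat\nu)/d(\Pi_*\nu)$.

\medskip
\emph{Step 1: entropy of one transition.} Let $\bar P(w,\cdot)$ be the true law of $W_1$ given $\Pi W_0=\Pi w$. The laws $P(w,\cdot)$ and $\bar P(w,\cdot)$ are mixtures of the same Gaussians $\mathcal N(Z(\Phi^\tau\omega),I)$. Their mixing measures are proportional to $e^{w\cdot Z-|Z|^2/2}\mu$ and $e^{w\cdot\Pi Z-|\Pi Z|^2/2}\mu$. Therefore
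\begin{equation}\label{suff}
\Big|\log\frac{dP(w,\cdot)}{d\bar P(w,\cdot)}\Big|\le Cm^{-9}(1+|w|).
\end{equation}
Since $\hat\E|W_0|\le C\sqrt m$, convexity of relative entropy gives
\[
\mathcal I:=\int h\log\frac h{f(S_0)}\,d\pi\le\int\KL\big(\Pi_*\hat P(w,\cdot)\,\big|\,\Pi_*\bar P(w,\cdot)\big)\,d\hat\nu(w)\le\hat\E\log\bar L+Cm^{-8}.
\]
Moreover,
\[
\hat\E\log\bar L=\int(\bar L\log\bar L-\bar L+1)\,d(\hat\nu\otimes P).
\]
Let $\mathcal A=\{|\bar L-1|>m^{-1+2\delta}\}$. Off $\mathcal A$, the integrand is at most $(\bar L-1)^2\le m^{-2+4\delta}$. By conditional Jensen's inequality for $x\log^+x$, the integral over $\mathcal A$ is at most
\[
(\hat\nu\otimes P)(\mathcal A)+\hat\E[\log^+L;\mathcal A].
\]
By Lemmas~\ref{lem5} and \ref{lem6}, $\mathcal A$ is negligible under both laws. Also $\log L\le C(m+|W_1|^2)$, because $\hat\rho_t\le\phi(0)$ and $\rho_t(z)\ge\phi(0)e^{-|z|^2-R^2}$. The Cauchy--Schwarz inequality shows that both terms are smaller than any power of $m$. We conclude that
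\[
\mathcal I\le Cm^{-2+4\delta}.
\]

\emph{Step 2: stationarity.} We use the comparison between entropy and Dirichlet form that goes back to Donsker and Varadhan \cite{DV}. The same density bounds show that $\KL(\hat\nu\,|\,\nu)<\infty$. Thus $\log f(S_0)$ and $\log f(S_1)$ are integrable under $\hat\pi$, and they have equal means. Hence
\[
\KL\big(\hat\pi\,|\,f(S_1)\pi\big)=\KL\big(\hat\pi\,|\,f(S_0)\pi\big)=\mathcal I .
\]
Both $\sqrt{f(S_0)}$ and $\sqrt{f(S_1)}$ are therefore within $\sqrt{\mathcal I}$ of $\sqrt h$ in $L^2(\pi)$. The function $F=\sqrt{f\circ\Pi}$ thus satisfies $\mathcal E(F)\le4\mathcal I$. By Lemma~\ref{lem4},
\begin{equation}\label{projected}
\|\Pi_*\hat\nu-\Pi_*\nu\|^2\le1-\Big(\int F\,d\nu\Big)^2=\Var_\nu(F)\le Cm^{-1+4\delta}.
\end{equation}

\emph{Step 3: removing the projection.} By Lemmas~\ref{lem5} and \ref{lem6},
\begin{equation}\label{oneblock}
\|\hat\nu\otimes\hat P-\hat\nu\otimes P\|=\int(1-L)^+\,d(\hat\nu\otimes P)\le Cm^{-1/2+\delta}.
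\end{equation}
Since $\hat\nu=\hat\nu\hat P$ and $\nu=\nu\bar P$,
\[
\|\hat\nu-\nu\|\le\|\hat\nu\hat P-\hat\nu P\|+\|\hat\nu P-\hat\nu\bar P\|+\|\hat\nu\bar P-\nu\bar P\| .
\]
The first term is bounded by \eqref{oneblock} and the second by \eqref{suff}. The third is bounded by \eqref{projected}, because $\bar P(w,\cdot)$ depends only on $\Pi w$. Hence $\|\hat\nu-\nu\|\le Cm^{-1/2+2\delta}$. Together with \eqref{oneblock}, this proves \eqref{main}, since $\delta$ is arbitrarily small.

\medskip
\emph{Step 4: couplings.} Take a maximal coupling of $(\hat W_0,\hat W_1)$ with $(W_0,W_1)$, and adjoin $\omega$. When the two pairs coincide, \eqref{accurate} and \eqref{moments} give $\max_{t\le m}|\hat x_t-x_t|\le m^{-1/2+\delta}$ off a negligible event. This is the second assertion.

For the last assertion, fix an integer $J\ge T/\tau$. Make the same coupling for each pair $(\hat W_{j-1},\hat W_j)$, $1\le j\le J$, independently given the closure path. We obtain points $\omega_1,\dots,\omega_J$, each with law $\mu$. With probability tending to one, blocks $j-1$ and $j$ are noisy observations of $x_t(\omega_j)$, and $\hat x_t-x_t(\omega_j)=o(1)$ uniformly on block $j$.

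On block $j<J$, the sequence $x_t(\omega_j)-x_t(\omega_{j+1})$ is then a difference of two white noises. Its averages over $\lfloor\sqrt m\rfloor$ consecutive steps tend to zero uniformly, in probability. Its increments are $O(1/m)$, so the sequence itself tends to zero as well. Under any weak limit of the laws of $(\omega_1,\dots,\omega_J)$ on the compact set $\Lambda^J$, we therefore have $X(\Phi^s\omega_j)=X(\Phi^s\omega_{j+1})$ for $(j-1)\tau\le s\le j\tau$. By analyticity, this holds for all $s$. Consequently
\[
\max_{j\le J}\ \sup_{0\le s\le J\tau}|X(\Phi^s\omega_j)-X(\Phi^s\omega_1)|\to0
\]
in probability, and $x_t=x_t(\omega_1)$ gives the required coupling. \qed

\section{Proof of Theorem~\ref{thm4}}\label{appD}

Partition $\Lambda$ into the Voronoi cells of a maximal $m^{-5}$-separated subset. Each cell has diameter at most $2m^{-5}$. By \eqref{mass}, each has mass at least $cm^{-5D}$, so there are $O(m^{5D})$ cells. By Chernoff's inequality, the empirical and true masses of all cells agree up to a factor $1\pm m^{-3}$, except with probability
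\[
O(m^{5D})\exp(-cNm^{-5D-6})\le e^{-c'm}.
\]
Let $k<2m$ and $\max_i|w_i|\le m$. On each cell, the exponent $w\cdot x_{1:k}-|x_{1:k}|^2/2$ oscillates by $O(m^{-3})$, and $x_{k+1}$ oscillates by $O(m^{-5})$. The posterior weights of the cells in \eqref{target} and in its empirical version therefore agree up to a factor $1+O(m^{-3})$. The two predictions differ by $O(m^{-3})$, which gives \eqref{accurate} for large $m$. \qed

\end{document}
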